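\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\elim}{\mathrm{elim}}
\newcommand{\Glue}{\mathrm{Glue}}
\newcommand{\QED}{\mbox{$\Box$}\medskip}

\begin{document}

\title{Variable Elimination under an Unknown Ordering:\\
Finding a Solution Is NP-Hard\\ Even When All Minimal Nogoods Are Short}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the constraint networks that a fixed level of
directional consistency solves along {\em some} variable ordering. Their
satisfiability can be decided in polynomial time without the ordering. We prove
that finding a solution without the ordering is nevertheless NP-hard.
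Specifically, it is NP-hard to solve a satisfiable Boolean network on which
Davis--Putnam elimination, with subsumed clauses removed, keeps only clauses of
at most 12 literals along some ordering. Hence, unless P${}={}$NP, no algorithm
of any kind comes within a polynomial of optimally ordered elimination with
subsumption. The proof glues two networks together so that the ordering decides
how their variables are identified. We also show that it is NP-hard to tell
whether the best ordering of $N$ Boolean variables needs clauses of length at
most 12 or of length $\Omega(N)$, and to solve a three-valued binary network
that is already backtrack free along an unknown ordering.
\end{abstract}

\section{Introduction}

A constraint network restricts the joint values of finitely many variables, and
a solution is a choice of values that respects every restriction. One of the
oldest ways to solve a network is to order its variables and eliminate them from
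the last to the first. When a variable is eliminated, the instantiations of
earlier variables that leave it without a value are recorded as {\em nogoods}.
If no contradiction arises, a solution is then read off from the first variable
to the last, with no backtracking. This is the idea of directional and adaptive
consistency (Dechter \& Pearl, 1987). For Boolean variables it is the procedure
of Davis and Putnam (1960), also known as directional resolution (Dechter \&
Rish, 1994). Combined with the removal of subsumed clauses, it is a basic step
of SAT preprocessing (E\'en \& Biere, 2005).

Elimination takes polynomial time when the minimal nogoods have bounded size. We
call the largest size that occurs the {\em elimination arity} of the ordering.
Two lines of work supply bounds on it. The first relies on the topology of the
network (Freuder, 1982; Dechter \& Pearl, 1987): an ordering of induced width
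$w$ has elimination arity at most $w+1$. The second relies on the meaning of the
constraints. Binary constraints closed under a majority operation have
elimination arity at most 2 along every ordering (see Jeavons, Cohen, \& Cooper,
1998; Kong, Li, \& Sioutis, 2018). Row convex or tight networks with enough
local consistency need no new nogoods at all (van Beek \& Dechter, 1995, 1997).

Zhang and Yap (2006) traced many such results to properties of set
intersection, extended them to tree convex and weakly tight networks, and
brought the two lines together in their dually adaptive consistency. That notion
depends on an ordering. They observed that a good ordering has to reflect
tightness as well as topology, and did not say how to obtain one. This leads to
a general question.
\begin{quote}
Suppose that a fixed level of consistency, enforced along {\em some} ordering,
solves a network. Can the network be solved in polynomial time by someone who is
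not given the ordering?
\end{quote}

There are good reasons to expect a positive answer. An ordering of induced width
at most $w$ can be found in polynomial time for fixed $w$ (Arnborg, Corneil, \&
Proskurowski, 1987). So can an ordering with the broken triangle property
(Cooper, Jeavons, \& Salamon, 2010). Moreover, the ordering is never needed to
{\em decide} satisfiability: if some ordering has elimination arity at most $k$,
enforcing strong $(k+1)$-consistency gives the right answer.

In this paper, we show that the answer is negative unless P${}={}$NP. The main
result is that finding a solution is NP-hard for satisfiable Boolean networks
that have an ordering of elimination arity at most 12. The result concerns all
algorithms, whether or not they use elimination or look for an ordering. On
Boolean domains every constraint is tree convex and properly 2-tight, and
remains so during elimination. The difficulty therefore cannot be blamed on a
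loss of convexity or tightness.

Here is an outline of the proof. From a 3-CNF formula $\varphi$ we build two
formulas $F_0$ and $F_1$, each satisfiable exactly when $\varphi$ is, and glue
them into a network that expresses ``$F_0$ or $F_1$''. The gluing leaves open
which variable of $F_0$ corresponds to which literal of $F_1$. A correspondence
is selected by eliminating the variables that stand for the unwanted pairs. Each
solution of $\varphi$ describes a correspondence under which the two formulas
complement each other: the solutions that $F_1$ lacks are supplied by $F_0$, and
their disjunction falls apart by pure literals. The ordering thus carries a
solution of $\varphi$, although the network is built without knowing one.

The closest earlier results are of two kinds. Gottlob (2012) proved that it is
NP-hard to solve a minimal network, one in which every allowed tuple belongs to
a solution. We use his sense of hardness for a search problem with a promise.
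His promise describes the set of solutions, whereas ours says that a standard
polynomial time procedure succeeds. Atserias and M\"uller (2020) proved that
finding short resolution refutations is NP-hard, and Bell (2020) extended this
to ordered, or Davis--Putnam, resolution. These theorems are about producing a
refutation of an unsatisfiable formula, and a refutation may use a few selected
resolvents. Elimination has to account for all resolvents, and our networks are
satisfiable. Moreover, refutations with clauses of bounded length are easy to
find.

The rest of the paper proceeds as follows. Section~\ref{sec:prelim} fixes the
terminology, and Section~\ref{sec:elim} gives the basic properties of
elimination. The gluing construction is developed in Section~\ref{sec:glue} and
used in Section~\ref{sec:main} to prove the main theorem.
Section~\ref{sec:cost} treats the cost of elimination. It shows that hardness
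persists, with one long input clause allowed, when elimination only ever deletes
clauses and literals, and that the best elimination arity cannot be
approximated. Section~\ref{sec:revisit} returns to binary networks, convexity
and adaptive consistency. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

A {\em constraint network} $\R$ has finitely many variables, each with a finite
nonempty domain. An {\em instantiation} gives values to some of the variables.
We describe the constraints by their forbidden tuples, so $\R$ comes with a set
of instantiations called {\em nogoods}. The {\em size} of a nogood is its number
of variables. An instantiation is {\em consistent} if it contains no nogood, and
a {\em solution} is a consistent instantiation of all variables.

For two networks with the same variables and domains, we write $\R\approx\R'$ if
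they have the same consistent instantiations. This holds exactly when each
nogood of either network contains a nogood of the other. It is stronger than
having the same solutions.

A network is {\em strongly $k$-consistent} if each consistent instantiation of
fewer than $k$ variables has a consistent extension to each further variable. It
is {\em backtrack free} along an ordering $x_1,\ldots,x_N$ if it is satisfiable
and, for $1\le i\le N$, each consistent instantiation of
$\{x_1,\ldots,x_{i-1}\}$ has a consistent extension to $x_i$.

A network is {\em Boolean} if all domains are $\{0,1\}$. We identify it with a
CNF formula, regarded as a set of clauses. A {\em clause} is a set of literals
without a complementary pair, written as a disjunction, and it stands for the
nogood that makes all its literals false. A set of literals with a complementary
pair is a {\em tautology}. Tautologies are always omitted from formulas. A
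clause {\em subsumes} the clauses that contain it. We write $[x=b]$ for the
literal that is true when $x$ has the value $b$, and $[x\ne b]$ for its
complement.

We say that {\em finding a solution is NP-hard} for a class of satisfiable
networks if a polynomial time algorithm maps every satisfiable 3-CNF formula to
a member of the class and every unsatisfiable one to an unsatisfiable network. A
polynomial time solver for the class then implies P${}={}$NP: run it for its
allotted time and check its output.

\section{Properties of Variable Elimination}
\label{sec:elim}

The facts in this section are standard in substance. We include proofs because
the exact form of elimination matters later.

\subsection{Elimination Arity}

\begin{definition}
Let $x$ be a variable of $\R$. The network $\elim_x(\R)$ has the other variables
of $\R$. Its nogoods are the instantiations of subsets of these variables that
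have no consistent extension to $x$ and are minimal under inclusion with this
property.
\end{definition}

An instantiation is thus consistent in $\elim_x(\R)$ if and only if it has a
consistent extension to $x$ in $\R$. In the terms of Zhang and Yap (2006), it
must be consistent in $\R$, and the sets of values that the relevant constraints
allow for $x$, its {\em extension sets}, must have a common element. Note that
$\R\approx\R'$ implies $\elim_x(\R)=\elim_x(\R')$.

\begin{definition}
Given an ordering $x_1,\ldots,x_N$ of the variables of $\R$, let $\R_N=\R$ and
$\R_{i-1}=\elim_{x_i}(\R_i)$. The {\em elimination arity} of the ordering is the
largest size of a nogood in $\R_N,\ldots,\R_0$. The elimination arity of $\R$ is
the minimum of this number over all orderings.
\end{definition}

Fix $k$, and suppose that an ordering of elimination arity at most $k$ is given.
Each $\R_{i-1}$ is computed in polynomial time by testing the instantiations of
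at most $k$ variables. This amounts to enforcing strong directional
$(k+1)$-consistency. The solutions of $\R_i$ are the restrictions of the
solutions of $\R$ to $x_1,\ldots,x_i$. So either $\R_0$ contains the empty
nogood, or a solution is built one variable at a time.

Much of this can be done without the ordering. Let $\R^{(l)}$ be a result of
enforcing strong $l$-consistency on $\R$: as long as some consistent
instantiation of fewer than $l$ variables has no consistent extension to some
further variable, add it as a nogood. This preserves the solutions and takes
polynomial time for fixed $l$.

\begin{proposition}\label{prop:decide}
Suppose that an ordering of $\R$ has elimination arity at most $k$, and let
$l>k$. If $\R$ is unsatisfiable, then $\R^{(l)}$ contains the empty nogood.
Otherwise $\R^{(l)}$ is backtrack free along that ordering.
\end{proposition}

{\bf Proof.} We show by downward induction on $i$ that each nogood of $\R_i$ is
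inconsistent in $\R^{(l)}$. This is clear for $i=N$. Let $\alpha$ be a nogood of
$\R_{i-1}$. Every extension of $\alpha$ to $x_i$ is inconsistent in $\R_i$, and
hence in $\R^{(l)}$. Since $\alpha$ has fewer than $l$ variables and $\R^{(l)}$
is strongly $l$-consistent, $\alpha$ is inconsistent in $\R^{(l)}$.

The case $i=0$ gives the first claim. For the second, an instantiation of
$\{x_1,\ldots,x_i\}$ that is consistent in $\R^{(l)}$ is a solution of $\R_i$.
It therefore extends to a solution of $\R$, which is also a solution of
$\R^{(l)}$. \QED

\subsection{Boolean Networks}

The {\em resolvent} on $x$ of the clauses $x\vee A$ and $\neg x\vee B$ is
$A\vee B$.

\begin{lemma}[Boolean Elimination]\label{lm:dp}
Let $F$ be a formula. Let $F'$ consist of the clauses of $F$ that do not mention
$x$ and the resolvents on $x$ that are not tautologies. Then $\elim_x(F)$
consists of the clauses of $F'$ that are minimal under inclusion. In particular,
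$\elim_x(F)\approx F'$.
\end{lemma}

{\bf Proof.} An instantiation has no consistent extension to $x$ exactly when it
falsifies a clause without $x$, or falsifies both $A$ and $B$ for some clauses
$x\vee A$ and $\neg x\vee B$. This says that it falsifies a clause of $F'$. \QED

For Boolean networks, elimination is therefore the Davis--Putnam rule followed
by the removal of subsumed clauses. We use two consequences repeatedly. First, to
bound the clause length at some stage, it suffices to exhibit a formula with
short clauses that is $\approx$ the formula of that stage, and we may continue
the elimination from the formula exhibited. Second, if $x$ occurs with only one
sign, we may eliminate it by deleting the clauses that mention it. Such a
variable is called {\em pure}.

From now on we specify an ordering by the sequence in which the variables are
eliminated, which is its reverse.

\section{Gluing and Variable Elimination}
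\label{sec:glue}

In this section, we show how an ordering can select a correspondence between the
variables of two formulas.

Let $F_0$ and $F_1$ be formulas over disjoint sets of variables $V_0$ and $V_1$.
A {\em link} is a pair $(x,\ell)$ in which $x\in V_0$ and $\ell$ is a literal
over $V_1$. Its {\em ends} are $x$ and the variable of $\ell$. Let $\Lambda$ be
a set of links such that every variable of $V_0$ is an end of some link. The
variables of $V_1$ that are not ends of any link are {\em private}.

Each link $\lambda=(x,\ell)$ receives a new variable $m_\lambda$. The literal
$m_\lambda$ is called a {\em copy} of $x$ and also a copy of $\ell$. The literal
$\neg m_\lambda$ is a copy of $\neg x$ and of $\neg\ell$. A literal of a private
variable is its own only copy. For a clause $K$ of $F_0$ or $F_1$, let
$\widehat K$ be the clause made of {\em all} copies of the literals of $K$.

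\begin{definition}
The formula $\Glue(F_0,F_1,\Lambda)$ has the variables $m_\lambda$ for
$\lambda\in\Lambda$, the private variables, and a new variable $e$. Its
{\em main clauses} are
\[
 e\vee\widehat K\quad(K\in F_0),\qquad\qquad
 \neg e\vee\widehat K\quad(K\in F_1).
\]
Its {\em equality clauses} are $e\vee\neg p\vee q$ for all distinct copies $p,q$
of a literal over $V_0$, and $\neg e\vee\neg p\vee q$ for all distinct copies
$p,q$ of a literal over $V_1$.
\end{definition}

A {\em matching} is a set $\mu\subseteq\Lambda$ such that every variable of
$V_0\cup V_1$ that is not private is an end of exactly one link of $\mu$. Let
$F_0^\mu$ be the formula over $V_1$ obtained from $F_0$ by replacing $x$ with
$\ell$ for each $(x,\ell)\in\mu$. In $\Glue(F_0,F_1,\mu)$ each literal has a
single copy, so there are no equality clauses. If we write $\ell$ for the copy
of a literal $\ell$ over $V_1$, then
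\begin{equation}\label{eq:matched}
 \Glue(F_0,F_1,\mu)=\{e\vee K\mid K\in F_0^\mu\}\cup\{\neg e\vee K\mid K\in F_1\}.
\end{equation}

\begin{lemma}[Gluing]\label{lm:glue}
\mbox{}
\begin{enumerate}
\item $\Glue(F_0,F_1,\Lambda)$ is satisfiable if and only if $F_0$ or $F_1$ is.
\item Let $\mu$ be a matching, and eliminate the variables $m_\lambda$ with
$\lambda\notin\mu$ in any order. After each step the formula is
$\approx\Glue(F_0,F_1,\Lambda')$, where $\Lambda'\supseteq\mu$ is the set of
links that remain.
\end{enumerate}
\end{lemma}

{\bf Proof.} When $e=0$, the equality clauses say that all copies of a literal
over $V_0$ have the same value, and the main clauses say that these values
satisfy $F_0$. Every link has just one end in $V_0$, so every assignment to
$V_0$ can be represented in this way. The case $e=1$ is the same with $F_1$.
This proves the first claim.

For the second, let $\mu\subseteq\Lambda'\subseteq\Lambda$ and
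$\lambda\in\Lambda'-\mu$. We apply Lemma~\ref{lm:dp} to
$\Glue(F_0,F_1,\Lambda')$ and the variable $p=m_\lambda$. The resolvent of a
clause containing $e$ and a clause containing $\neg e$ is a tautology. So fix
$g\in\{e,\neg e\}$ and consider only the clauses containing $g$. On this side,
$p$ is a copy of exactly one literal $t$. The matching provides at least one
other copy of $t$.

The clauses containing $p$ are the main clauses $g\vee\widehat K$ with $t\in K$
and the equality clauses $g\vee\neg q\vee p$, where $q$ is another copy of $t$.
The clauses containing $\neg p$ are the main clauses with $\neg t\in K$ and the
equality clauses $g\vee\neg p\vee q$. There are three kinds of resolvents.

({\em Two main clauses}) The resolvent contains both $q$ and $\neg q$ for any
other copy $q$ of $t$. It is a tautology.

({\em A main clause and an equality clause}) If $t\in K$, then $\widehat K$
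already contains every other copy $q$ of $t$. Resolving $g\vee\widehat K$ with
$g\vee\neg p\vee q$ therefore just deletes $p$. The result is the main clause of
$K$ for the links $\Lambda'-\{\lambda\}$, and it is indeed produced because such
a $q$ exists. The case $\neg t\in K$ is symmetric.

({\em Two equality clauses}) The resolvent is $g\vee\neg q\vee q'$ for copies
$q,q'$ of $t$ other than $p$. It is a tautology or an equality clause that is
already present.

Together with the clauses that do not mention $p$, we obtain exactly
$\Glue(F_0,F_1,\Lambda'-\{\lambda\})$. \QED

The first case is the reason for putting all copies into $\widehat K$. It
prevents the clauses of $F_0$, or of $F_1$, from being resolved with one another
while the matching is selected.

\begin{example}
Let $F_0$ have the single clause $w$, and $F_1$ the single clause $a$. Take the
links $(w,a)$ and $(w,\neg a)$, with variables $p$ and $q$. The copies of $w$
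are $p,q$, and those of $a$ are $p,\neg q$. The glued formula is
\[
\begin{array}{lll}
 e\vee p\vee q, & e\vee\neg p\vee q, & e\vee p\vee\neg q,\\
 \neg e\vee p\vee\neg q,\quad & \neg e\vee\neg p\vee\neg q,\quad & \neg e\vee p\vee q .
\end{array}
\]
Eliminating $q$ leaves $e\vee p$ and $\neg e\vee p$, and eliminating $e$ then
leaves the clause $p$. Eliminating $p$ instead leaves $e\vee q$ and
$\neg e\vee\neg q$, and eliminating $e$ then leaves no clause at all.
\end{example}

\section{Hardness of Networks with Bounded Elimination Arity}
\label{sec:main}

We can now state the main result.

\begin{theorem}[Hidden Ordering]\label{th:main}
From a 3-CNF formula $\varphi$ with $n\ge1$ variables, one can construct in
polynomial time a Boolean network $\Psi(\varphi)$ with $6n^2+3n+1$ variables
such that
\begin{enumerate}
\item if $\varphi$ is unsatisfiable, so is $\Psi(\varphi)$;
\item if $\varphi$ is satisfiable, then $\Psi(\varphi)$ is satisfiable and has
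elimination arity at most $12$.
\end{enumerate}
\end{theorem}

\subsection{The Construction}

Let $\varphi$ have the variables $x_1,\ldots,x_n$ and clauses of at most three
literals. For a clause $C$ of $\varphi$ and a block of variables
$y=(y_1,\ldots,y_n)$, let $C(y)$ be $C$ with each $x_i$ replaced by $y_i$.
Throughout, $h,i,j$ range over $1..n$, $b,c$ over $\{0,1\}$, and $C$ over the
clauses of $\varphi$.

The formula $F_0$ has variables $w_i$ and $2n$ blocks $y^{j,b}$. Its clauses are
\begin{align}
 &[w_j\ne b]\vee C(y^{j,b}), \tag{A}\\
 &[w_j\ne b]\vee[y^{j,b}_i\ne c]\vee[w_i=c]. \tag{B}
\end{align}
They say that if $w_j=b$, the block $y^{j,b}$ satisfies $\varphi$ and equals
$w$. The instances of (B) with $i=j$ and $c=b$ are tautologies and are omitted.

The formula $F_1$ has variables $a_i$ and $u_i$ and blocks $v^j$ and $z^j$. Its
first part is the formula $G$ with the clauses
\begin{align}
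 &\neg a_j\vee C(v^j), \tag{A$'$}\\
 &a_j\vee\neg z^j_i\vee a_i. \tag{B$'$}
\end{align}
Its second part requires some $a_j$ to be true. To express this by short clauses
that behave well under elimination, we need one more notion.

\begin{definition}
The {\em triggers of index $i$} are the clause $\neg a_i$ and the clauses
$a_j\vee\neg z^j_i$ for $j\in1..n$.
\end{definition}

By inspection of (B$'$), triggers have the following property:
\begin{equation}\label{eq:trigger}
 \mbox{if $T$ is a trigger of index $i$, then $T\vee a_i$ is a tautology or a clause of $G$.}
\end{equation}
The second part of $F_1$ consists of the clauses
\begin{align}
 &u_n, \tag{C1}\\
 &\neg u_h\vee u_{h-1}\vee a_h, \tag{C2}\\
 &T\vee u_h\qquad\mbox{for each trigger $T$ of index at most $h$.} \tag{C3}
\end{align}
The literal $u_0$ is left out wherever it would occur.

The set $\Lambda$ consists of the links
\[
 (w_i,a_i),\quad (w_i,\neg a_i),\qquad
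 (y^{j,b}_i,v^j_i),\quad (y^{j,b}_i,z^j_i),\quad (y^{j,b}_i,\neg z^j_i).
\]
The variables $u_h$ are private. We define
\[
 \Psi(\varphi)=\Glue(F_0,F_1,\Lambda).
\]
There are $6n^2+2n$ links, which gives the stated number of variables. A literal
of $w_i$, $a_i$ or $v^j_i$ has two copies, a literal of $y^{j,b}_i$ has three,
and a literal of $z^j_i$ has four. Table~\ref{tb:length} shows that all main
clauses have at most 12 literals. Equality clauses have three.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|c|}\hline
Clause $K$ & (A) & (B) & (A$'$) & (B$'$) & (C1) & (C2) & (C3)\\ \hline
Bound on $1+|\widehat K|$ & 12 & 8 & 9 & 9 & 2 & 5 & 8\\ \hline
\end{tabular}
\end{center}
\caption{Lengths of the main clauses of $\Psi(\varphi)$}
\label{tb:length}
\end{table}

\begin{proposition}\label{prop:sat}
$\Psi(\varphi)$ is satisfiable if and only if $\varphi$ is.
\end{proposition}

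{\bf Proof.} In a solution of $F_0$, the block $y^{1,b}$ with $b=w_1$ satisfies
$\varphi$ by (A). In a solution of $F_1$, some $a_j$ is true by (C1) and (C2),
and then $v^j$ satisfies $\varphi$ by (A$'$). Conversely, assigning a solution
of $\varphi$ to $w$ and to every block $y^{j,b}$ satisfies $F_0$. The first part
of the gluing lemma completes the proof. \QED

\subsection{The Ordering Defined by a Solution}

Let $s=(s_1,\ldots,s_n)$ be a solution of $\varphi$. Let $\mu$ be the set of
links that makes the identifications
\begin{equation}\label{eq:mu}
 a_i=[w_i\ne s_i],\qquad
 v^j_i=y^{j,1-s_j}_i,\qquad
 z^j_i=[y^{j,s_j}_i\ne s_i].
\end{equation}
For example, $\mu$ contains $(w_i,a_i)$ if $s_i=0$ and $(w_i,\neg a_i)$ if
$s_i=1$. Each variable that is not private occurs in exactly one identification,
so $\mu$ is a matching.

\begin{lemma}[Alignment]\label{lm:align}
$F_0^\mu=G\cup H$, where every clause of $H$ contains a trigger and has at most
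four literals.
\end{lemma}

{\bf Proof.} All clauses of $F_0$ have at most four literals. We rewrite them
by~(\ref{eq:mu}).

First let $b\ne s_j$. The literal $[w_j\ne b]$ becomes $\neg a_j$, and the block
$y^{j,b}$ becomes $v^j$. The clauses (A) become exactly the clauses (A$'$). The
clauses (B) contain the trigger $\neg a_j$.

Now let $b=s_j$. The literal $[w_j\ne b]$ becomes $a_j$, and the literal
$[y^{j,b}_i=s_i]$ becomes $\neg z^j_i$. Since $s$ satisfies $\varphi$, each
clause $C$ contains some literal $[x_i=s_i]$. The corresponding clause (A)
therefore contains the trigger $a_j\vee\neg z^j_i$. A clause (B) with $c=s_i$
contains $[w_i=s_i]$, which is the trigger $\neg a_i$. Finally, the clauses (B)
with $c\ne s_i$ become exactly the clauses (B$'$). \QED

The lemma has a simple meaning. The variable $a_j$ records a departure from $s$
at position $j$, and $G$ asks that each departure be accompanied by a solution
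$v^j$ of $\varphi$. The formula $F_1$ admits the solutions of $G$ with at least
one departure. The formula $F_0^\mu$ admits only solutions of $G$, and these
include all those with no departure. The two formulas together thus admit
precisely the solutions of $G$. It remains to check that elimination arrives at
$G$ through short clauses.

\medskip
{\bf Proof of Theorem~\ref{th:main}.} By Proposition~\ref{prop:sat}, we only
have to give an ordering of elimination arity at most 12 when $\varphi$ has a
solution $s$. Let $\mu$ and $H$ be as above.

For $0\le r\le n$, let $\Gamma_r$ be the set of clauses (C2) and (C3) with
$h\le r$, and let
\[
 P_r=G\cup\{K\vee K'\mid K\in H,\ K'\in\Gamma_r\},
\]
with tautologies omitted. Clauses of $\Gamma_r$ have at most three literals, so
clauses of $P_r$ have at most seven. Also $P_0=G$. The elimination has four
steps.
\smallskip

({\em Step 1: Selecting the matching}) Eliminate the variables $m_\lambda$ with
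$\lambda\notin\mu$. By the gluing lemma, every clause at these stages is
contained in a clause of $\Psi(\varphi)$, and so has at most 12 literals.
By~(\ref{eq:matched}) and the alignment lemma, the result is $\approx$
\[
 \{e\vee K\mid K\in G\cup H\}\ \cup\
 \{\neg e\vee K'\mid K'\in G\cup\Gamma_n\cup\{u_n\}\}.
\]

({\em Step 2: Merging the two formulas}) Eliminate $e$. The resolvents are the
disjunctions $K\vee K'$ with $K$ and $K'$ as displayed. Every clause of $P_n$ is
among them; for a clause of $G$, take $K=K'$. Conversely, consider a resolvent
that is not a tautology. If $K\in G$ or $K'\in G$, it contains a clause of $G$.
If $K\in H$ and $K'\in\Gamma_n$, it belongs to $P_n$. If $K\in H$ and $K'=u_n$,
take a trigger $T$ contained in $K$. Then $K\vee u_n=K\vee(T\vee u_n)$, which
belongs to $P_n$ by (C3). The result is therefore $\approx P_n$.
\smallskip

({\em Step 3: Removing the chain}) Eliminate $u_n,\ldots,u_1$ in this order. We
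claim that $\elim_{u_r}(P_r)\approx P_{r-1}$ for $1\le r\le n$. The clauses of
$P_r$ that do not mention $u_r$ are exactly those of $P_{r-1}$. So it suffices
to show that each resolvent on $u_r$ is a tautology or contains a clause of
$P_{r-1}$.

A clause of $P_r$ containing $u_r$ has the form $K\vee T\vee u_r$, where
$K\in H$ and $T$ is a trigger of some index $i\le r$. A clause containing
$\neg u_r$ has the form $K''\vee\neg u_r\vee u_{r-1}\vee a_r$ with $K''\in H$.
Their resolvent is
\[
 K\vee T\vee K''\vee u_{r-1}\vee a_r .
\]
Suppose that it is not a tautology. If $i<r$, it contains $K\vee T\vee u_{r-1}$,
which is a clause of $P_{r-1}$. If $i=r$, it contains $T\vee a_r$, which is a
clause of $G$ by~(\ref{eq:trigger}). This proves the claim, and the step ends
with a formula $\approx G$.
\smallskip

({\em Step 4: Pure variables}) The variables $z^j_i$ occur only negatively in
$G$. Eliminating them deletes the clauses (B$'$). The variables $a_j$ now occur
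only negatively, and eliminating them deletes the clauses (A$'$). No clause is
left, and the variables $v^j_i$ are eliminated last.
\smallskip

At no stage is there a clause with more than 12 literals. \QED

Theorem~\ref{th:main} and Proposition~\ref{prop:decide} answer the question of
the introduction.

\begin{corollary}[Decision and Search]\label{cor:search}
Fix $k\ge12$. On Boolean networks of elimination arity at most $k$,
satisfiability is decided in polynomial time by enforcing strong
$(k+1)$-consistency. On the satisfiable ones, finding a solution is NP-hard.
\end{corollary}

{\bf Remark.} A decision procedure usually yields a solution by fixing the
variables one at a time. That argument needs the class to be closed under fixing
a variable. Here a value for a late variable can destroy the cancellations on
which the ordering relies, and the solver does not know which variables are
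early.

\section{The Cost of the Best Ordering}
\label{sec:cost}

We next vary the construction in two ways. The first makes elimination along the
best ordering especially cheap. The second makes every ordering expensive when
$\varphi$ is unsatisfiable.

\subsection{Elimination That Only Deletes}

Step 2 above increases the number of clauses by a polynomial factor. If one long
clause is allowed in the input, there need be no growth at all.

\begin{definition}
An ordering of a formula is {\em deleting} if each formula produced by
elimination along it can be obtained from the input by deleting some clauses and
deleting some literals from the other clauses.
\end{definition}

Along a deleting ordering, neither the number of clauses nor their total length,
both counted after subsumption, ever exceeds that of the input.

\begin{theorem}\label{th:delete}
Finding a solution is NP-hard for satisfiable formulas that have a deleting
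ordering, even if all clauses but one have at most $12$ literals.
\end{theorem}

{\bf Proof.} Drop the variables $u_h$, and replace (C1)--(C3) in $F_1$ by the
single clause $L=a_1\vee\cdots\vee a_n$. The proof of
Proposition~\ref{prop:sat} still applies.

Suppose that $\varphi$ is satisfiable. Step 1 is unchanged. By the gluing lemma,
it only deletes clauses and deletes literals from main clauses. In Step 2 the
resolvents are $K\vee K'$ with $K\in G\cup H$ and $K'\in G\cup\{L\}$. They
include all clauses of $G$. Those with $K\in G$ or $K'\in G$ contain a clause of
$G$. If $K\in H$ and $K'=L$, the resolvent contains $T\vee a_i$ for a trigger
$T$ of index $i$. By~(\ref{eq:trigger}), it is a tautology or contains a clause
of $G$. Thus Step 2 leaves only clauses of $G$. Each such clause $K$ is obtained
by deleting literals from its own input clause $\neg e\vee\widehat K$. Step 3 is
not needed, and Step 4 only deletes clauses. \QED

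\subsection{Approximating the Elimination Arity}

We use the following lower bound, which holds for Tseitin formulas on explicit
3-regular expanders (Urquhart, 1987; Ben-Sasson \& Wigderson, 2001). There is a
constant $\gamma>0$ such that, for each sufficiently large $r$, one can
construct in time polynomial in $r$ an unsatisfiable 3-CNF formula $\tau_r$ with
$\Theta(r)$ variables for which every resolution refutation has at least
$2^{\gamma r}$ clauses and contains a clause of at least $\gamma r$ literals. We
also use the standard fact that assigning values to some variables turns a
refutation into a refutation of the restricted formula, with no increase in the
number or the length of the clauses.

\begin{theorem}[Ordering Gap]\label{th:gap}
There is a constant $\delta>0$ for which it is NP-hard to distinguish the
following two cases for a Boolean network with $N$ variables and clauses of at
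most $12$ literals.
\begin{enumerate}
\item The network is satisfiable and has elimination arity at most $12$.
\item The network is unsatisfiable, and every ordering has elimination arity at
least $\delta N$ and keeps at least $2^{\delta N}$ clauses in total over its
stages.
\end{enumerate}
Moreover, for each fixed $k\ge12$, it is NP-complete to decide whether a Boolean
network has elimination arity at most $k$.
\end{theorem}

{\bf Proof.} Let $r$ be the number of variables of $\Psi(\varphi)$ plus a
sufficiently large constant, and take $\tau_r$ on new variables. Add a private
variable $t$ to $F_1$ and replace (C1) by $u_n\vee t$. Glue as before, and then
add the clauses $\neg t\vee D$ for all $D\in\tau_r$. Call the result $\Psi'$. It
has $N=\Theta(r)$ variables. Since $\tau_r$ is unsatisfiable, every solution has
$t=0$, and setting $t=0$ gives $\Psi(\varphi)$. So $\Psi'$ is satisfiable if and
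only if $\varphi$ is.

Suppose that $\varphi$ is satisfiable, and perform Steps 1--4. The clauses
$\neg t\vee D$ mention none of the eliminated variables and are carried along.
The only other change is in Step 2, where the resolvents $K\vee u_n$ are
replaced by $K\vee u_n\vee t$. These still contain clauses of $P_n$, and all of
$P_n$ is still produced. After Step 4 only the clauses $\neg t\vee D$ remain.
Eliminate the pure variable $t$, and then the variables of $\tau_r$. The
elimination arity is at most 12.

Suppose that $\varphi$ is unsatisfiable, and take any ordering. By
Lemma~\ref{lm:dp}, each clause kept at some stage is an input clause or a
resolvent of clauses kept earlier, and the last stage contains the empty clause.
The kept clauses thus form a resolution refutation of $\Psi'$. Now give $t$ the
value 1 and all other variables of $F_1$ the value 0. This satisfies the
modified $F_1$, because each of its clauses contains $t$ or a negative literal
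of another variable. Transfer these values to the copies, and set $e=1$. All
glued clauses are then satisfied, and $\Psi'$ is restricted to $\tau_r$. Hence
the refutation has at least $2^{\gamma r}$ clauses, one of them with at least
$\gamma r$ literals. This gives the gap.

For the last statement, choose the constant in $r$ so that $\gamma r>k$. The
problem is in NP: guess an ordering, eliminate by Lemma~\ref{lm:dp}, and reject
as soon as a stage has a clause with more than $k$ literals. \QED

The gap is the largest possible up to constants, since no clause has more than
$N$ literals. In particular, unless P${}={}$NP, no polynomial time ordering
heuristic achieves elimination arity $o(N)$ on all Boolean networks whose
optimum is at most 12. Indeed, such a heuristic would do so on the networks of
the first case. Setting $t=0$ in them gives $\Psi(\varphi)$, but an ordering of
sublinear arity need not be checkable in polynomial time, so this last assertion
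does {\em not} follow from the theorem, and we do not claim it. What does follow,
unless P${}={}$NP, is that the {\em value} of the elimination arity cannot be
approximated within a factor $o(N)$ in polynomial time, and, by
Theorem~\ref{th:main}, that no polynomial time heuristic always finds an
ordering of polynomial cost when the optimum arity is at most 12.

\section{Convexity and Adaptive Consistency Revisited}
\label{sec:revisit}

The clauses of $\Psi(\varphi)$ are rather long, and the network needs new
nogoods before it is backtrack free. In this section we show that either feature
can be removed.

A binary network is {\em row convex} if each domain has a total order in which
all nonempty extension sets are intervals. Such a network is also tree convex.

\begin{corollary}\label{cor:binary}
Finding a solution is NP-hard for satisfiable networks of elimination arity at
most $12$ in each of the following classes: 3-CNF formulas, and row convex
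binary networks with domains of size at most $3$.
\end{corollary}

{\bf Proof.} Split each clause $\ell_1\vee\cdots\vee\ell_r$ of $\Psi(\varphi)$
with $r>3$ in the usual way, using new variables $d_1,\ldots,d_{r-3}$:
\[
 \ell_1\vee\ell_2\vee d_1,\quad \neg d_1\vee\ell_3\vee d_2,\quad\ldots,\quad
 \neg d_{r-3}\vee\ell_{r-1}\vee\ell_r .
\]
Eliminating $d_1,d_2,\ldots$ restores the clause through clauses of at most $r$
literals. Doing this first, and then continuing as in Theorem~\ref{th:main},
proves the claim for 3-CNF formulas.

Next replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by two new variables
$f,f'$ with domain $\{1,2,3\}$ and the binary constraints
\[
 f=f',\qquad f=1\Rightarrow\ell_1,\qquad f'=2\Rightarrow\ell_2,\qquad
 f=3\Rightarrow\ell_3 .
\]
Order the domain of $f$ as $1,2,3$ and that of $f'$ as $2,1,3$. All extension
sets are then intervals, as they always are on a Boolean domain. Eliminating
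$f'$ gives the constraint $f=2\Rightarrow\ell_2$, and eliminating $f$ then
restores the clause. \QED

These binary networks are not path consistent in general, so the corollary does
not conflict with the theorems on row and tree convexity.

For the last result we recall two notions. Given an ordering, the {\em width} of
$x$ is the number of constraints whose last variable is $x$. A network is
{\em adaptively consistent} if, for each $x$, every consistent instantiation of
the other variables of these constraints extends to a value of $x$ that
satisfies them all. {\em Dually adaptive consistency} (Zhang \& Yap, 2006)
changes this requirement only at variables $x$ whose width exceeds $m_x$, where
$m_x$ bounds the sizes of the extension sets of the tightest of these
constraints. The two notions coincide when there is no such variable.

\begin{theorem}\label{th:btf}
Finding a solution is NP-hard for each of the following classes of satisfiable
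networks, when the ordering is not given.
\begin{enumerate}
\item For any fixed $l\ge13$: Boolean networks with nogoods of size less than
$l$ that are strongly $l$-consistent and backtrack free along some ordering.
\item Binary networks with domains of size at most $3$ that are adaptively
consistent, and backtrack free, along some ordering.
\item Binary networks, with no bound on domain size or tightness, that are
dually adaptively consistent along some ordering.
\end{enumerate}
\end{theorem}

{\bf Proof.} ({\em Boolean networks}) Let $F=\Psi(\varphi)^{(l)}$. It has the
same solutions as $\Psi(\varphi)$. If $\varphi$ is satisfiable, $F$ is backtrack
free along some ordering $\sigma$, by Theorem~\ref{th:main} and
Proposition~\ref{prop:decide}. This proves the first claim. In the other two we
may assume that $F$ has no empty clause, since otherwise we output a fixed
unsatisfiable network.
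\smallskip

({\em Three-valued networks}) Keep the variables of $F$, and replace each clause
$K$ by one gadget for each of its literals. For the gadget of a given literal,
write $K=\ell_1\vee\cdots\vee\ell_r$ with that literal as $\ell_r$. The gadget
has a new variable $g_0$ with domain $\{2\}$ and new variables
$g_1,\ldots,g_{r-1}$ with domain $\{0,1,2\}$. For $1\le h<r$ it has the two
binary constraints
\[
 g_h=0\Leftrightarrow g_{h-1}\ne2,\qquad\qquad
 (g_h=1\Rightarrow\ell_h)\wedge(g_h=2\Rightarrow\neg\ell_h).
\]
For any values of $g_{h-1}$ and $\ell_h$, exactly one value of $g_h$ satisfies
both. With these values, $g_h=2$ if and only if $\ell_1,\ldots,\ell_h$ are all
false. The gadget ends with the {\em output constraint}
$g_{r-1}=2\Rightarrow\ell_r$. Hence it can be satisfied exactly when $K$ is
true, and the new network is satisfiable exactly when $F$ is.

Suppose that $F$ is backtrack free along $\sigma$. Call a gadget {\em early} if
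the variable $x$ of $\ell_r$ is the last variable of $K$ in $\sigma$. Insert its
variables $g_0,\ldots,g_{r-1}$, in this order, just before $x$. Put the variables
of the other gadgets at the end, again in the order $g_0,\ldots,g_{r-1}$.

We check that a consistent instantiation of an initial segment always extends.
A variable of an early gadget has a consistent value, because the output
constraint is not yet relevant. At a variable $x$ of $F$, the earlier gadgets
ensure that the values so far are consistent in $F$. The relevant constraints
are the output constraints of the early gadgets inserted just before $x$, and
they express the clauses whose last variable is $x$. So $x$ has a consistent
value. Once all variables of $F$ have values, every clause is true, and the
forced values of the remaining gadgets satisfy their output constraints. The
network is therefore backtrack free.

Finally, add a universal constraint between any two variables that have no
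constraint. The constraints whose last variable is $x$ now involve all earlier
variables, so a backtrack free ordering is adaptively consistent.
\smallskip

({\em Dually adaptive consistency}) Let the network just constructed have $M$
variables. Replace each value by $M$ interchangeable values. This preserves
satisfiability and adaptive consistency. If the network is satisfiable, every
constraint has an extension set of at least $M$ values in each direction, while
every width is less than $M$. Adaptive and dually adaptive consistency then
coincide. \QED

The domain size 3 in Corollary~\ref{cor:binary} and in the second part of
Theorem~\ref{th:btf} cannot be lowered unless P${}={}$NP, since binary Boolean
networks are 2-CNF formulas.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the existence of a good ordering does not make a network easy
to solve, unless P${}={}$NP. The ordering may keep every minimal nogood within
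12 Boolean variables, so that local consistency decides satisfiability, and
finding a solution is still NP-hard.

This marks a difference between topological and semantic conditions. Induced
width ignores what the constraints allow, and orderings of bounded induced width
can be found efficiently. Elimination arity takes full account of how the
extension sets intersect, and the gluing lemma shows that an ordering can then
encode a solution of an arbitrary 3-CNF formula. A tractability result that
combines topology with tightness or convexity thus needs a separate argument
that its ordering can be found or dispensed with.

Some questions remain. We do not claim that the constant 12 is optimal. Boolean
networks of elimination arity at most 2 are easy, and we leave the values from 3
to 11 open. On larger domains we also leave open elimination arity 2, which
corresponds to directional path consistency. The third part of
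Theorem~\ref{th:btf} says nothing about networks of bounded tightness. Finally,
Steps 2 and 3 of the main proof rely on subsumption, and our results do not
cover Davis--Putnam elimination in which subsumed clauses are kept.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Arnborg, S., Corneil, D. G., \& Proskurowski, A. (1987). Complexity of
finding embeddings in a $k$-tree. {\em SIAM Journal on Algebraic and Discrete
Methods, 8}(2), 277--284.
\item Atserias, A., \& M\"uller, M. (2020). Automating resolution is NP-hard.
{\em Journal of the ACM, 67}(5), Article 31.
\item Bell, Z. (2020). Automating regular or ordered resolution is NP-hard.
{\em Electronic Colloquium on Computational Complexity}, Report TR20-105.
\item Ben-Sasson, E., \& Wigderson, A. (2001). Short proofs are
narrow---resolution made simple. {\em Journal of the ACM, 48}(2), 149--169.
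\item Cooper, M. C., Jeavons, P. G., \& Salamon, A. Z. (2010). Generalizing
constraint satisfaction on trees: Hybrid tractability and variable elimination.
{\em Artificial Intelligence, 174}(9--10), 570--584.
\item Davis, M., \& Putnam, H. (1960). A computing procedure for quantification
theory. {\em Journal of the ACM, 7}(3), 201--215.
\item Dechter, R., \& Pearl, J. (1987). Network-based heuristics for
constraint-satisfaction problems. {\em Artificial Intelligence, 34}(1), 1--38.
\item Dechter, R., \& Rish, I. (1994). Directional resolution: The Davis--Putnam
procedure, revisited. In {\em Proceedings of KR-94}, pp.~134--145.
\item E\'en, N., \& Biere, A. (2005). Effective preprocessing in SAT through
variable and clause elimination. In {\em Proceedings of SAT 2005}, pp.~61--75.
\item Freuder, E. C. (1982). A sufficient condition for backtrack-free search.
{\em Journal of the ACM, 29}(1), 24--32.
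\item Gottlob, G. (2012). On minimal constraint networks. {\em Artificial
Intelligence, 191--192}, 42--60. arXiv:1103.1604.
\item Jeavons, P., Cohen, D., \& Cooper, M. C. (1998). Constraints, consistency
and closure. {\em Artificial Intelligence, 101}(1--2), 251--265.
\item Kong, S., Li, S., \& Sioutis, M. (2018). Exploring directional
path-consistency for solving constraint networks. {\em The Computer Journal,
61}(9). arXiv:1708.05522.
\item Urquhart, A. (1987). Hard examples for resolution. {\em Journal of the
ACM, 34}(1), 209--219.
\item van Beek, P., \& Dechter, R. (1995). On the minimality and global
consistency of row-convex constraint networks. {\em Journal of the ACM, 42}(3),
543--561.
\item van Beek, P., \& Dechter, R. (1997). Constraint tightness and looseness
versus local and global consistency. {\em Journal of the ACM, 44}(4), 549--566.
\item Zhang, Y., \& Yap, R. H. C. (2006). Set intersection and consistency in
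constraint networks. {\em Journal of Artificial Intelligence Research, 27},
441--464. arXiv:1110.2203.
\end{list}

\end{document}
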